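# How Many Restarts Does Actor-Critic Need? An All-or-Nothing Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic (AC) algorithms are meant to learn from one continuing trajectory. For discounted problems, Xu, Wang and Liang (2020) state that mini-batch AC reaches squared gradient norm $\epsilon+O(\zeta)$ on a single sample path, where $\zeta$ is the critic's approximation error. That path, however, is sent back to the initial distribution $\Theta(\epsilon^{-2})$ times. This paper determines how many of these restarts can be removed. For a fixed discount factor and algorithms with dimension-free sample complexity, the optimal number of restarts is **zero** when $\epsilon\ge C\sqrt\zeta$ and $\Theta(\epsilon^{-3/2})$ when $\epsilon\le c\sqrt\zeta$. The second count is attainable without a critic. Below the threshold, therefore, a critic and an arbitrarily large dimension-free number of restart-free samples save only a constant factor. The count's dependence on the discount factor is $(1-\gamma)^2$, up to logarithms. In fixed dimension the jump disappears, and the count is $\Theta(\zeta/\epsilon^2)$ for $C\zeta\le\epsilon\le c\sqrt\zeta$. In particular, the best error floor on an uninterrupted path is of order $\sqrt\zeta$ rather than $\zeta$.

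## 1 Introduction

In discounted reinforcement learning, a policy is judged by its return from an initial distribution $\xi$. A long trajectory soon forgets $\xi$. Policy gradient (PG) methods therefore restart the system for each rollout. Outside a simulator, a restart can cost far more than an ordinary transition. AC methods appear to offer a way out, since a critic trained along the trajectory can predict the values of initial states that are never revisited.

Xu, Wang and Liang (2020), abbreviated XWL, analyze AC with a linear critic, a general smooth policy class and Markovian mini-batches. Their stated guarantee is
$$\mathbb E\|\nabla J(\hat w)\|^2\le\epsilon+O(\zeta)\tag{1}$$
after $O(\epsilon^{-2}\log(1/\epsilon))$ samples, independently of the dimension. They emphasize that the algorithm uses one sample path. Their critic does follow the true kernel $\mathsf P$. Their actor follows $\gamma\mathsf P+(1-\gamma)\xi$, so each actor step is a restart with probability $1-\gamma$. We ask how far this use of restarts can be reduced under the same assumptions.

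- **Restarts cannot be removed from (1).** For $\epsilon\le c\sqrt\zeta$, every algorithm with a dimension-free sample budget needs $\Omega(\epsilon^{-3/2})$ restarts, however large that budget is. The algorithm sees all states and rewards, knows the entire policy class, and may act off-policy.
- **Both the threshold and the count are sharp.** An AC algorithm with no restarts attains $\epsilon+O(\sqrt\zeta)$. A critic-free algorithm attains $\epsilon$ with $O(\epsilon^{-3/2})$ restarts.
- **The jump requires high dimension, but the floor does not.** In fixed dimension the optimal count is $\Theta(\zeta/\epsilon^2)$. Three states and one parameter already force the floor $\sqrt\zeta$.

**Table 1.** Restarts needed for $\mathbb E\|\nabla J\|^2\le\epsilon$, with $\gamma$ fixed.

| Setting | Reference | Range | Restarts |
|---|---|---|---|
| Dimension-free | XWL, as stated | $\epsilon\ge C\zeta$ | $O(\epsilon^{-2})$ |
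| Dimension-free | Variance-reduced PG | all $\epsilon$ | $O(\epsilon^{-3/2})$ |
| Dimension-free | **Theorem 2** | $\epsilon\ge C\sqrt\zeta$ | $0$ |
| Dimension-free | **Theorems 1 and 3** | $\epsilon\le c\sqrt\zeta$ | $\Theta(\epsilon^{-3/2})$ |
| Fixed dimension | **Theorem 4** | $C\zeta\le\epsilon\le c\sqrt\zeta$ | $\Theta(\zeta/\epsilon^2)$ |

The main lower bound faces two obstacles. First, $J$ is bounded on all of Euclidean space, so approximate maxima, minima and saddles must all be hidden. We build a periodic objective in which every approximate stationary point discloses a constant fraction of many independent secrets. Second, the critic must predict $J$ accurately, so restart-free data must determine almost the whole landscape. We place each secret in a random list of decoys and merge the corresponding functions with no loss in smoothness beyond a constant factor. The mean is then essentially correct, although $N$ samples do not identify the secret.

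### 1.1 Related Work

**Discounting and sampling.** The mismatch between discounted and undiscounted state distributions is well known (Thomas, 2014; Nota and Thomas, 2020). Wang et al. (2025) bound the resulting gradient error. Dong et al. (2026) analyze single-trajectory AC with a residual mismatch term, and show that fast mixing does not remove it. These results concern particular update rules. Metelli et al. (2023) give a minimax bound for estimating a discounted mean with resets, for a fixed chain and in terms of total samples. We know of no earlier lower bound on restarts for policy optimization with an accurate critic.

**Lower bounds for stationarity.** Arjevani et al. (2023) prove an $\Omega(\epsilon^{-3/2})$ bound, in our normalization, for stochastic gradient oracles. Paczolay et al. (2026) transfer it to a black-box policy model that hides states and actions, and note that this does not cover ordinary MDP interaction. Cesani et al. (2026) treat ordinary interaction, but for global optimality under gradient domination. Hollender and Zampetakis (2023) used periodic constructions to hide the stationary points of bounded functions.

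**Tools.** Our merging lemma adapts the convex-envelope method for $C^{1,1}$ extension of Azagra et al. (2018). The restart-free algorithm combines three known ideas: likelihood-ratio estimation along a trajectory (Baxter and Bartlett, 2001), differentiation through a critic (Wen et al., 2021), and the adjoint linear system of weight learning (Uehara et al., 2020). Theorem 3 uses SPIDER (Fang et al., 2018). Its exponent $3/2$ is already known for PG (Shen et al., 2019; Xu, Gao and Gu, 2020; Paczolay et al., 2026).

## 2 Problem Formulation and Preliminaries

### 2.1 Markov Decision Process and Critic

Consider an MDP $(\mathcal S,\mathcal A,\mathsf P,r,\xi,\gamma)$ with $r(s,a,s')\in[0,1]$. Policies $\pi_w$ are indexed by $w\in\mathbb R^{d_1}$ and have scores $\psi_w=\nabla_w\log\pi_w$. Write $V_w$ for the value function, $\mu_w$ for the stationary distribution, and $\nu_w=(1-\gamma)\sum_i\gamma^i\mathbb P(s_i\in\cdot)$ for the discounted visitation distribution. The objective is
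$$J(w)=(1-\gamma)\mathbb E_\xi V_w\in[0,1].$$

The critic has features $\phi:\mathcal S\to\mathbb R^{d_2}$. Its temporal-difference fixed point is $\theta_w^*=-A_w^{-1}b_w$, where
$$A_w=\mathbb E_{\mu_w}[\phi(s)(\gamma\phi(s')-\phi(s))^\top],\qquad b_w=\mathbb E_{\mu_w}[r\,\phi(s)].$$

### 2.2 Sampling with Restarts

The learner knows everything except $\mathsf P$ and begins at a state drawn from $\xi$. At each step it either chooses any action and observes the transition, or **restarts** from $\xi$. After at most $N$ steps it outputs any $\hat w\in\mathbb R^{d_1}$. Let $R$ be the number of restarts.

The learner is *$\epsilon$-accurate* if $\mathbb E\|\nabla J(\hat w)\|^2\le\epsilon$. It is *dimension-free* if $N$ depends only on $\epsilon$, $\gamma$ and the constants below. No growth condition is placed on $N$.

### 2.3 Technical Assumptions

We use the assumptions of XWL with normalized constants.

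**Assumption 1.** For every $(s,a)$, the map $w\mapsto\psi_w(s,a)$ is $1$-Lipschitz and has norm at most $1$.

**Assumption 2.** Under every $\pi_w$, $\sup_s\|\mathbb P(s_i\in\cdot\mid s_0=s)-\mu_w\|_{TV}\le\kappa\rho^i$ for all $i\ge0$, where $\rho\in(0,1)$.

**Assumption 3.** We have $\|\phi\|\le1$, and for all $w$ and $\theta$,
$$\theta^\top A_w\theta\le-\lambda\|\theta\|^2,\qquad \mathbb E_{\nu_w}(V_w-\phi^\top\theta_w^*)^2\le\zeta .$$

All our hard instances are finite and have $d_2=1$ and $\lambda=1-\gamma$. Their initial state is transient, which Assumption 2 allows. They reach stationarity in two steps, so $\kappa=2$ and $\rho=1/2$ suffice. Two-step mixing persists when the kernel is mixed with any fixed restart distribution, as XWL also require. Their total-variation condition on $\pi_w$ follows from the bounded score.

## 3 Main Results

We first give the lower bound, then the two algorithms that match it, and finally the fixed-dimensional result.

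### 3.1 Lower Bound on Restarts

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let $\gamma\in[1/2,1)$, $N\ge1$, and*
$$0<\epsilon\le c\min\{(1-\gamma)^2,\ (1-\gamma)^{3/2}\sqrt\zeta\}.$$
*There is a finite family of instances satisfying Assumptions 1–3, with $d_1=O(N\epsilon^{-8})$, that differ only in $\mathsf P$. Any learner that takes at most $N$ steps and is $\epsilon$-accurate on the whole family satisfies, on some member,*
$$\mathbb ER\ \ge\ c\,(1-\gamma)^2\epsilon^{-3/2}.$$

**Comparison with existing lower bounds.** A restart counts as a step. Theorem 1 therefore implies an $\Omega(\epsilon^{-3/2})$ sample lower bound under ordinary interaction, with no logarithmic loss. This is the model not covered by Paczolay et al. (2026). The theorem is stronger than that consequence, because it charges only for restarts and grants an accurate critic.

### 3.2 Actor-Critic without Restarts

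Let $\bar\phi=\mathbb E_\xi\phi$. The critic's prediction of the objective is $\tilde J(w)=(1-\gamma)\bar\phi^\top\theta_w^*$. Algorithm 1 performs gradient ascent on this prediction.

**Algorithm 1.** For $t=0,\dots,T-1$, continuing along the same path:

1. Follow $\pi_{w_t}$ for $M$ steps and form the empirical averages $\hat A$ and $\hat b$.
2. Over the ball of radius $1/\lambda$, choose $\theta$ to minimize $\|\hat A\theta+\hat b\|$ and $\vartheta$ to minimize $\|\hat A^\top\vartheta+(1-\gamma)\bar\phi\|$.
3. Set $g(s,a,s')=(\phi(s)^\top\vartheta)\,(r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta)$.
4. Follow $\pi_{w_t}$ for $B$ segments of $h+1$ steps. In each segment, multiply the sum of the scores by $g$ at the last transition. Let $v_t$ be the average of these products.
5. Set $w_{t+1}=w_t+\alpha v_t$.

Output one of $w_0,\dots,w_{T-1}$ uniformly at random.

**Theorem 2.** *Under Assumptions 1–3, for $\epsilon\le1/2$ and suitable parameters, Algorithm 1 takes $O(\epsilon^{-2}\log^2(1/\epsilon))$ steps, never restarts, and satisfies*
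$$\mathbb E\|\nabla J(\hat w)\|^2\le\epsilon+O(\sqrt\zeta).$$
*The constants depend only on $\kappa,\rho,\lambda$.*

### 3.3 Matching Upper Bound below the Threshold

**Theorem 3.** *Under Assumptions 1 and 2, for $\epsilon\le(1-\gamma)^2$, there is an $\epsilon$-accurate dimension-free learner that uses no critic and has*
$$R=O\big((1-\gamma)^2\epsilon^{-3/2}\min\{\log(2/\epsilon),(1-\gamma)^{-1}\}^6\big).$$
*The constant depends only on $\kappa,\rho$.*

Fix $\gamma\ge1/2$, $\kappa\ge2$, $\rho\ge1/2$ and $\lambda\le1-\gamma$, and let $\zeta\le1$. Theorems 1–3 show that the minimax expected number of restarts over dimension-free learners is
$$R^*(\epsilon,\zeta)=\begin{cases}0,&\epsilon\ge C\sqrt\zeta,\\ \Theta(\epsilon^{-3/2}),&\epsilon\le c\sqrt\zeta.\end{cases}$$

**Comparison with existing results for AC.** With their stated parameters, XWL use $\Theta((1-\gamma)^{-1}\epsilon^{-2})$ restarts in expectation. In the range of Theorem 1, this can be improved by a factor $(1-\gamma)^{-3}\epsilon^{-1/2}$, up to logarithms, and by no more. Near the threshold, a constant-factor gain in accuracy raises the cost from zero to order $\zeta^{-3/4}$.

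### 3.4 Fixed Dimension

**Theorem 4.** *Let $\gamma\in[1/2,1)$ and $\zeta>0$.*

*(a) If $\zeta\le\epsilon\le2^{-9}(1-\gamma)^{3/2}\sqrt\zeta$, there are two instances satisfying Assumptions 1–3, with three states, two actions and $d_1=1$, such that any learner that is $\epsilon$-accurate on both has $\mathbb ER\ge2^{-18}(1-\gamma)^3\zeta/\epsilon^2$ on one of them. The instances do not depend on $N$.*

*(b) Under Assumptions 1–3, if $C\zeta\le\epsilon\le\sqrt\zeta$, there is an $\epsilon$-accurate learner with $R\le C\zeta/\epsilon^2$. Here $C$ depends only on $d_1,\gamma,\kappa,\rho,\lambda$.*

Letting $\zeta\to0$ in part (a) shows that no restart-free algorithm satisfies (1), even with one parameter.

## 4 Conclusion

Under the assumptions of XWL, a critic replaces restarts down to accuracy of order $\sqrt\zeta$. Beyond that point, a dimension-free learner needs as many restarts as it would without a critic. Our bounds do not determine the threshold's exact dependence on $\gamma$ and $\lambda$, or the transition between fixed and large dimension. The hard policy classes are worst-case, and structured classes such as log-linear policies may admit a lower floor.

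---

# Supplementary Materials

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Symbols introduced within an appendix are local to it unless cited.

## A Supporting Lemmas

**Lemma 1 (Landau's inequality).** *If $f:\mathbb R^d\to[-\delta,\delta]$ is $L$-smooth, then $\|\nabla f\|^2\le4L\delta$.*

*Proof.* We have $2\delta\ge f(z+\nabla f(z)/L)-f(z)\ge\|\nabla f(z)\|^2/(2L)$. ∎

**Lemma 2 (Merging).** *Let $(g_v)_{v\in L}$ be a nonempty finite family of $\ell$-smooth functions $\mathbb R^n\to[-b,b]$, with $\nabla g_v=0$ wherever $g_v=0$. There is a $4\ell$-smooth function $g_L:\mathbb R^n\to[-b,b]$ with the following property. If $u\in L$ and $g_v(z)=0$ for all $v\in L\setminus\{u\}$, then $g_L$ and $g_u$ have the same value and gradient at $z$.*

*Proof.* First suppose all $g_v\ge0$. Let $m=\max_vg_v$ and $f=\ell\|\cdot\|^2-m$. Each function $\ell\|\cdot\|^2-g_v$ has second differences at most $3\ell\|\Delta\|^2$. Their minimum $f$ inherits this bound:
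$$f(z+\Delta)+f(z-\Delta)-2f(z)\le3\ell\|\Delta\|^2.$$

Let $\check f(z)$ be the convex envelope, that is, the infimum of $\sum_ip_if(z_i)$ over convex combinations $\sum_ip_iz_i=z$. Translating all $z_i$ by $\pm\Delta$ shows that $\check f$ obeys the same bound. Its second differences are also nonnegative.

Set $g_L=\ell\|\cdot\|^2-\check f$. This continuous function has second differences bounded in absolute value by $2\ell\|\Delta\|^2$. By mollification, it is $2\ell$-smooth. Since $\ell\|\cdot\|^2-b\le\check f\le f$, we have $m\le g_L\le b$.

At a point $z$ as in the statement, $g_v(z+\Delta)\le\ell\|\Delta\|^2/2$ for $v\ne u$. Hence
$$m(z+\Delta)\le g_u(z+\Delta)+\tfrac\ell2\|\Delta\|^2\le g_u(z)+\langle\nabla g_u(z),\Delta\rangle+\ell\|\Delta\|^2.$$
Thus $f$ has an affine minorant touching it at $z$, and $g_L(z)=g_u(z)$. The gradients agree because $g_L\ge g_u$ everywhere.

For signed functions, the positive and negative parts of $g_v$ are $\ell$-smooth, since $\nabla g_v$ vanishes at every zero. Merge the two parts separately and subtract. ∎

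**Lemma 3.** *Suppose Assumptions 1 and 2 hold. Let $|g(s,a,s')|\le1$, and define*
$$m_h(w)=\mathbb E_w[g(s_h,a_h,s_{h+1})\mid s_0=s],\qquad m(w)=\mathbb E_{\mu_w}g.$$
*There is $C=C(\kappa,\rho)$ such that:*

*(i) $m_h$ and $m$ are $C$-Lipschitz and $C$-smooth, and $\|\nabla m_h-\nabla m\|\le C\rho^{h/2}$.*

*(ii) From any state, step 4 of Algorithm 1 estimates $\nabla m(w)$ with mean squared error at most $C((h+1)/B+\rho^h)$.*

*Proof.* Let $P_w$ be the state transition operator on bounded functions, and let $\bar g_w(s)=\mathbb E_w[g\mid s]$. By Assumption 1, both have derivatives in $w$ that are bounded by $1$ and are $2$-Lipschitz.

On bounded functions modulo constants, $\|P_w^i\|\le2\kappa\rho^i$. The operator $P_w-I$ annihilates constants, and
$$m_{h+1}(w)-m_h(w)=\big((P_w-I)P_w^h\bar g_w\big)(s).$$
Differentiating gives $h+2$ products. Each contains at most two powers of $P_w$, with total exponent at least $h-1$.

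Telescoping the difference of this derivative at $w$ and $w'$ gives $O((h+1)^2)$ products. Each contains a factor of size $O(\|w-w'\|)$ and at most three powers of $P_w$ or $P_{w'}$, with total exponent at least $h-2$. So the norm and Lipschitz constant of $\nabla(m_{h+1}-m_h)$ are $O((h+1)^2\rho^h)$. Summing over $h$ proves (i).

For (ii), the likelihood-ratio formula shows that a segment's product has conditional mean $\nabla m_h(w)$, started from the segment's first state. Its conditional second moment is at most $h+1$, because the scores are martingale differences. The centered products are themselves martingale differences, and (i) bounds the bias. ∎

Taking $g=r$ shows that $J=(1-\gamma)\sum_h\gamma^h\mathbb E_\xi m_h$ is $L_J$-Lipschitz and $L_J$-smooth, with $L_J=L_J(\kappa,\rho)$.

## B Proof of Theorem 1

All constants in this appendix are absolute. Put $K=32000$ and $\alpha=1/(3200K)$. Let $\eta\le1/(5K)$ be a sufficiently small reciprocal of an integer, to be chosen at the end. Set
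$$T=\Big\lceil\frac1{(1-\gamma)\eta}\Big\rceil,\qquad k=\eta^{-6},\qquad k'=\eta^2k,\qquad M=4\eta^{-4},$$
$$\iota=(1-\gamma)\eta^4,\qquad q=\frac{\iota}{TkM},\qquad D=\Big\lceil\frac{4M}{\alpha q^N}\Big\rceil .$$
An instance has $T$ levels, each holding $k$ secrets from $[D]$. A restart will disclose $k'$ secrets.

### B.1 A dictionary of functions

By Hoeffding's inequality for independent uniform phases and a union bound, there are $n=O(\eta^{-8}\log D)$ and phases $(\omega_{vi})_{v\in[D],i\in[n]}$ such that
$$\Big|\frac1n\sum_ie^{\mathrm ip(\omega_{ui}-\omega_{vi})}\Big|\le\frac{\eta^4}2\qquad(u\ne v,\ p=1,2).\tag{2}$$
For $z\in\mathbb R^n$, define
$$X_v(z)=\frac1n\sum_i\sin(\eta\sqrt n z_i+\omega_{vi}),\qquad Y_v(z)=\frac1n\sum_i\cos(2\eta\sqrt n z_i+2\omega_{vi}).$$
Direct differentiation gives
$$\|\nabla X_v\|^2=\eta^2\frac{1+Y_v}2,\quad\|\nabla^2X_v\|\le\eta^2,\quad\|\nabla Y_v\|\le2\eta,\quad\|\nabla^2Y_v\|\le4\eta^2.\tag{3}$$
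Call $v$ *active* at $z$ if $\max\{|X_v(z)|,|Y_v(z)|\}>\eta^2$.

**Lemma 4.** *At most $M$ indices are active at any point.*

*Proof.* Fix $p\in\{1,2\}$. Consider the inner products of the unit vectors $n^{-1/2}(e^{\mathrm ip\omega_{vi}})_i$ with the unit vector $n^{-1/2}(e^{-\mathrm ip\eta\sqrt nz_i})_i$. Their moduli dominate $|X_v|$ for $p=1$ and $|Y_v|$ for $p=2$.

Suppose $m$ of these moduli exceed $\eta^2$. The corresponding Gram matrix has an eigenvalue at least $m\eta^4$. By (2), its eigenvalues are at most $1+m\eta^4/2$. Hence $m\le2\eta^{-4}$. Add the two cases. ∎

Let $\chi$ be the odd function whose derivative is $1$ on $[0,1]$, $(3-x)/2$ on $[1,3]$, and $0$ on $[3,\infty)$. Put $\chi_\tau(x)=\tau\chi(x/\tau)$, so that $|\chi_\tau|\le2\tau$. Define
$$Z_v=\chi_\eta(X_v),\qquad S_v=\chi_{\eta^2}(X_v),\qquad \tilde X_v=X_v-S_v,\qquad\tilde Z_v=Z_v-S_v,$$
$$G_v=\tilde Z_v^2/\eta+16\eta\max\{0,-Y_v-\tfrac14\}^2 .$$
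Concavity of $\chi$ on $[0,\infty)$ shows that $\tilde X_v$ and $\tilde Z_v$ weakly share the sign of $X_v$. Together with (3), this gives
$$|S_v|\le2\eta^2,\quad|\tilde X_v|\le1,\quad|\tilde Z_v|\le2\eta,\quad0\le G_v\le13\eta,\quad\|\nabla G_v\|\le4\eta+48\eta^2\le5\eta.\tag{4}$$

For $\tau\ge\eta^2$, the function $\chi_\tau(X_v)$ has smoothness constant at most $\eta^2/(2\tau)+\eta^2\le1$. So $\tilde X_v$ and $\tilde Z_v$ are $2$-smooth, and the product rule shows that $G_v$ is $10$-smooth.

These three functions vanish when $v$ is inactive. Each of their zeros is a local extremum, so the gradient vanishes there too. For every nonempty $L\subseteq[D]$, Lemma 2 therefore gives $40$-smooth functions $\tilde X_L,\tilde Z_L,G_L$, bounded in absolute value by $1$, $2\eta$ and $13\eta$ respectively.

### B.2 An objective with hidden stationary points

Let $p(x)=\frac1{4K}\operatorname{sech}^2\frac{x}{2K}$. This probability density satisfies $|p'|\le p/K$ and $|p''|\le p/K^2$. For $t\in[T]$ and $y\in\mathbb R$, define
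$$\sigma_t(y)=\sum_{m\in\mathbb Z}\int_{-1/2}^{1/2}p(y-t+mT+x)\,dx,\qquad\beta_t(y)=\int_t^y\Big(\sigma_t(x)-\frac1T\Big)dx.$$
Both functions have period $T$, since $\sigma_t$ integrates to $1$ over a period. Moreover,
$$\sum_t\sigma_t=1,\qquad|\sigma_t'|\le\sigma_t/K,\qquad|\sigma_t''|\le\sigma_t/K^2,\qquad|\beta_t|\le1.$$
If $y$ is within $1/2$ of $t$ modulo $T$, then
$$\sigma_t(y)\ge\frac1{5K},\qquad|\beta_t(y)|\le\tfrac12\max\{e^{1/(2K)}\sigma_t(y),1/T\}\le\sigma_t(y).\tag{5}$$

The policy parameter is $w=(y,(w_{tj})_{t\in[T],j\in[k]})$, with $w_{tj}\in\mathbb R^n$. Write $z_{tj}=\sqrt k\,w_{tj}$. Fix secrets $U=(u_{tj})\in[D]^{T\times k}$. Abbreviate $Z_{tj}=Z_{u_{tj}}(z_{tj})$, and likewise for the other functions. Define
$$F=\frac1k\sum_{t,j}\Big(\sigma_tZ_{tj}+\frac{\beta_tG_{tj}}{20}\Big),\qquad\tilde F=\frac1k\sum_{t,j}\Big(\sigma_t\tilde Z_{tj}+\frac{\beta_tG_{tj}}{20}\Big),\qquad e_t=\frac1k\sum_jS_{tj}.$$
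Then $F=\tilde F+\sum_t\sigma_te_t$ and $|e_t|\le2\eta^2$.

The coordinate $y$ points to a current level. The next proof shows that either this level's own gradient is large, or $y$ is pushed forward.

**Lemma 5.** *If $u_{tj}$ is active at $z_{tj}$ for at most $\alpha Tk$ pairs $(t,j)$, then $\|\nabla F(w)\|\ge\alpha\eta$.*

*Proof.* Choose $t_*$ within $1/2$ of $y$ modulo $T$.

*Case 1: at least $k/2$ indices $j$ have $G_{t_*j}<\eta/2$.* For each such $j$, we have $|Z_{t_*j}|<\eta/\sqrt2+2\eta^2<\eta$ and $Y_{t_*j}>-1/2$. Thus the clipping is in its linear range, and (3) gives $\|\nabla_zZ_{t_*j}\|\ge\eta/2$. By (4) and (5),
$$\|\nabla_{w_{t_*j}}F\|\ge\frac{\sigma_{t_*}}{\sqrt k}\Big(\frac\eta2-\frac{5\eta}{20}\Big).$$
Summing squares gives $\|\nabla F\|\ge\eta/(30K)\ge\alpha\eta$.

*Case 2: otherwise.* Now $k^{-1}\sum_jG_{t_*j}\ge\eta/4$. For every pair $(t,j)$,
$$\frac{|Z_{tj}|}K\le\frac{\sqrt{\eta G_{tj}}+2\eta^2}K\le\frac{G_{tj}}{40}+\frac{10\eta}{K^2}+\frac{2\eta^2}K\le\frac{G_{tj}}{40}+2\alpha\eta.$$
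Using $\beta_t'=\sigma_t-1/T$ and $|\sigma_t'|\le\sigma_t/K$, we obtain
$$\partial_yF\ge\frac1{40k}\sum_{t,j}\sigma_tG_{tj}-2\alpha\eta-\frac1{20Tk}\sum_{t,j}G_{tj}.$$
The first term is at least $\eta/(800K)=4\alpha\eta$. Only active pairs contribute to the last term, so its magnitude is at most $13\alpha\eta/20$. Hence $\partial_yF\ge\alpha\eta$. ∎

### B.3 The MDP

**States.** There are three kinds:

- the initial state $s^\circ$, with $\xi=\delta_{s^\circ}$;
- *plain states* $\mathbf L=(L_{tj})$, which are arrays of nonempty subsets of $[D]$;
- *hint states* $(\mathbf L,t,I,(v_j)_{j\in I})$, with $t\in[T]$, $I\subseteq[k]$, $|I|=k'$ and $v_j\in[D]$.

**Actions, rewards and feature.** Actions are pairs $(b,t)\in\{0,1\}\times[T]$. The reward is $0$ at $s^\circ$ and $b$ elsewhere. The feature is $\phi(s^\circ)=\gamma$ and $\phi=1$ elsewhere.

**Transitions.** Under the law $\mu_U$, the lists are independent. The list $L_{tj}$ contains $u_{tj}$, and contains each other index independently with probability $q$.

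From any state other than $s^\circ$, the next state is a fresh plain state $\mathbf L\sim\mu_U$. From $s^\circ$, action $(b,t)$ leads to $(\mathbf L,t,I,(u_{tj})_{j\in I})$, where $\mathbf L\sim\mu_U$ and $I$ is independent and uniform.

**Policy.** Set $f_{s^\circ}=0$. For a plain state, set
$$f_{\mathbf L}(w)=\frac{1-\gamma}k\sum_{t,j}\Big(\sigma_t\tilde Z_{L_{tj}}(z_{tj})+\frac{\beta_t}{20}G_{L_{tj}}(z_{tj})\Big).$$
For a hint state $s=(\mathbf L,t,I,(v_j))$, set
$$f_s(w)=f_{\mathbf L}(w)+\frac1{k'}\sum_{j\in I}X_{v_j}(z_{tj})-\frac1k\sum_{j\in[k]}\tilde X_{L_{tj}}(z_{tj}).\tag{6}$$
For a small absolute constant $c_0$, define
$$\pi_w(b,t\mid s)=\big(\tfrac12+(2b-1)c_0f_s(w)\big)\sigma_t(y).$$
Only the transitions depend on $U$.

**Lemma 6.** *Assumptions 1–3 hold with $\kappa=2$, $\rho=1/2$, $\lambda=1-\gamma$ and critic error $O((1-\gamma)\eta^4)$. Uniformly in $w$,*
$$\|\nabla J-\gamma(1-\gamma)c_0\nabla F\|=O((1-\gamma)\eta^4).$$

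*Proof.* **Policy regularity.** The averages $k^{-1}\sum_j\tilde Z_{L_{tj}}(z_{tj})$ and $k^{-1}\sum_jG_{L_{tj}}(z_{tj})$ have size $O(\eta)$. Their summands use disjoint coordinates, so they are $40$-smooth in $w$. By Lemma 1, their squared gradient norms are $O(\eta)$.

Different levels also use disjoint coordinates. Thus $f_{\mathbf L}/(1-\gamma)$ has size $O(T\eta)$. Its Hessian exists almost everywhere and has three parts: a $yy$ entry of size $O(T\eta)$, a mixed block of norm $O(\sqrt{T\eta})$, and a block-diagonal remainder of norm $O(1)$. Since $(1-\gamma)T\eta\le2$, the function $f_{\mathbf L}$ is $O(1)$-bounded and $O(1)$-smooth.

The two additional terms in (6) are bounded by $1$. Their smoothness constants are at most $k\eta^2/k'=1$ and $40$. By Lemma 1, every $f_s$ also has gradient of norm $O(1)$. Finally, $|(\log\sigma_t)'|\le1/K$ and $|(\log\sigma_t)''|\le2/K^2$. So a sufficiently small $c_0$ gives a valid policy satisfying Assumption 1.

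**Mixing and values.** After two steps the state has law $\mu_U$, which gives Assumption 2. Let $\bar f=\mathbb E_{\mu_U}f_{\mathbf L}$, and let $\bar f_t$ be the mean of $f_s$ over the hint state reached by choosing level $t$. Then
$$A_w=-(1-\gamma),\qquad\theta_w^*=\frac{1/2+c_0\bar f}{1-\gamma}.$$
The value function is
$$V_w(s)=\theta_w^*+c_0(f_s-\bar f)\quad(s\ne s^\circ),\qquad V_w(s^\circ)=\gamma\theta_w^*+\gamma c_0\sum_t\sigma_t(\bar f_t-\bar f).\tag{7}$$

**The mean landscape.** Fix $w$. Call $\mathbf L$ *clean* if no $L_{tj}$ contains an index other than $u_{tj}$ that is active at $z_{tj}$. By Lemma 4, this has probability at least $1-TkMq=1-\iota$.

For a clean array, Lemma 2 lets us replace every list by its secret without changing values or gradients at $w$. Thus $f_{\mathbf L}$ agrees with $(1-\gamma)\tilde F$. For a hint state, $f_s-f_{\mathbf L}$ agrees with
$$e_t+\Big(\frac1{k'}\sum_{j\in I}X_{tj}-\frac1k\sum_jX_{tj}\Big).\tag{8}$$
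Averaged over $I$, the bracket and its gradient vanish. The bracket has variance at most $1/k'=\eta^4$.

Values and gradients are uniformly bounded for all arrays, including the array of singletons $\{u_{tj}\}$. Consequently, in both value and gradient,
$$\bar f=(1-\gamma)\tilde F+O(\iota),\qquad\bar f_t-\bar f=e_t+O(\iota).$$
By (7),
$$J=\frac\gamma2+\gamma c_0\Big(\bar f+(1-\gamma)\sum_t\sigma_t(\bar f_t-\bar f)\Big).$$
Since $F=\tilde F+\sum_t\sigma_te_t$ and $\sum_t|\sigma_t'|\le1$, the gradient estimate follows.

**Critic error.** The measure $\nu_w$ gives masses $1-\gamma$, $\gamma(1-\gamma)$ and $\gamma^2$ to the initial, hint and plain states. By (7) and (8), the respective conditional mean squared errors are $O(\eta^4)$, $O(\eta^4)$ and $O(\iota)$. Their weighted sum is $O((1-\gamma)\eta^4)$. ∎

### B.4 The information bound

Draw $U$ uniformly. Call $(t,j)$ *revealed* if the learner sees a hint state of level $t$ with $j\in I$. The state $s^\circ$ occurs only at the beginning and after a restart. So at most $(R+1)k'$ pairs are revealed.

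Fix $(t,j)$, and condition on the other secrets and on the learner's internal randomness. Consider a transcript in which $(t,j)$ is not revealed. Let $\Lambda$ be the intersection of all its observed lists $L_{tj}$, with $\Lambda=[D]$ if there are none.

A list $L$ has probability $\mathbf 1\{u_{tj}\in L\}\,q^{|L|-1}(1-q)^{D-|L|}$. No other factor in the transcript's likelihood depends on $u_{tj}$. The posterior of $u_{tj}$ is therefore uniform on $\Lambda$. By Lemma 4, it is active at the output with conditional probability at most $M/|\Lambda|$.

Generate $N$ arrays in advance, to be used in order. Then $\Lambda$ contains the intersection of all $N$ lists. That intersection has size $1+\mathrm{Bin}(D-1,q^N)$, so
$$\mathbb E\frac M{|\Lambda|}\le\frac M{Dq^N}\le\frac\alpha4.$$
The expected fraction of secrets active at the output is thus at most
$$\frac\alpha4+\frac{(\mathbb ER+1)\eta^2}T.$$

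Suppose $\mathbb ER+1\le\alpha T/(4\eta^2)$, where the expectation includes $U$. By Markov's inequality, the hypothesis of Lemma 5 holds at $\hat w$ with probability at least $1/2$. For small $\eta$, Lemmas 5 and 6 then give
$$\mathbb E\|\nabla J(\hat w)\|^2\ge c_1(1-\gamma)^2\eta^2\tag{9}$$
with an absolute constant $c_1>0$.

Put $x=\sqrt{\epsilon/c_1}/(1-\gamma)$, and choose $\eta\in(x,2x]$ to be the reciprocal of an integer. For sufficiently small $c$, the first condition on $\epsilon$ makes $\eta$ as small as required. The second makes the critic error, which is $O(\epsilon^2/(1-\gamma)^3)$, at most $\zeta$.

Now (9) contradicts $\epsilon$-accuracy. Hence, for some $U$,
$$\mathbb ER>\frac{\alpha T}{4\eta^2}-1\ge\frac{\alpha}{8(1-\gamma)\eta^3}\ge c(1-\gamma)^2\epsilon^{-3/2}.$$

Finally, $T$ and $1/\eta$ are $O(\epsilon^{-1/2})$, and $\log D=O(N\log(1/\epsilon))$. Therefore $d_1=1+Tkn=O(N\epsilon^{-8})$. ∎

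## C Proof of Theorem 2

Constants here depend only on $\kappa,\rho,\lambda$.

**The surrogate.** Apply Lemma 3 to $x^\top A_wx'$ and $x^\top b_w$ for unit vectors $x,x'$. This shows that $A_w$ and $b_w$ have bounded, Lipschitz derivatives in operator norm. Since $\|A_w^{-1}\|\le1/\lambda$, the function $\tilde J$ is bounded by $1/\lambda$ and is $\tilde L$-smooth with $\tilde L=O(1)$.

Because $\nu_w\ge(1-\gamma)\xi$, Assumption 3 gives $|J-\tilde J|\le\sqrt{(1-\gamma)\zeta}$ everywhere. Lemma 1 yields
$$\|\nabla J-\nabla\tilde J\|^2\le4(L_J+\tilde L)\sqrt\zeta.\tag{10}$$

**Its gradient.** Let $\vartheta_w^*=-(1-\gamma)A_w^{-\top}\bar\phi$. Differentiating $A_w\theta_w^*+b_w=0$ gives
$$d\tilde J=\vartheta_w^{*\top}\big((dA_w)\theta_w^*+db_w\big).$$
So $\nabla\tilde J(w)$ is the gradient of the stationary mean of $g^*$, where $g^*$ is the function in step 3 with its coefficients held fixed at $(\theta_w^*,\vartheta_w^*)$.

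**Estimation error.** Let $E=\|\hat A-A_w\|_F/\lambda+\|\hat b-b_w\|$. In the expanded squares of these errors, cross terms at lag $i$ are $O(\rho^i)$ by Assumption 2. Hence $\mathbb EE^2=O(1/M)$, as in Lemma 2 of XWL.

On the ball of radius $1/\lambda$, the empirical and true residuals differ by at most $E$. The ball contains $\theta_w^*$ and $\vartheta_w^*$. Thus $\|\theta-\theta_w^*\|$ and $\|\vartheta-\vartheta_w^*\|$ are at most $2E/\lambda$, and $\sup|g-g^*|=O(E)$.

Condition on step 1. Apply Lemma 3(i) to $g-g^*$ and Lemma 3(ii) to $g$. This gives
$$\mathbb E\|v_t-\nabla\tilde J(w_t)\|^2=O\big(1/M+(h+1)/B+\rho^h\big).$$
It is at most $\epsilon/4$ for suitable $M=O(1/\epsilon)$, $h=O(\log(1/\epsilon))$ and $B=O((h+1)/\epsilon)$.

**Ascent.** With $\alpha=1/\tilde L$, smoothness gives
$$2\tilde L\big(\tilde J(w_{t+1})-\tilde J(w_t)\big)\ge\|\nabla\tilde J(w_t)\|^2-\|v_t-\nabla\tilde J(w_t)\|^2.$$
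Summing over $T=\lceil16\tilde L/(\lambda\epsilon)\rceil$ iterations gives $\mathbb E\|\nabla\tilde J(\hat w)\|^2\le\epsilon/2$. Combining this with (10) proves the accuracy claim. The number of steps is $T(M+B(h+1))=O(\epsilon^{-2}\log^2(1/\epsilon))$. ∎

## D Proof of Theorem 3

Let $c\le1/4$ be a small constant depending on $\kappa,\rho$. Write
$$m(w)=\mathbb E_{\mu_w}r,\qquad J_H(w)=(1-\gamma)\sum_{i<H}\gamma^i\mathbb E_wr_i.$$
By Lemma 3, some $H=O(\log(2/\epsilon))$ ensures
$$\|\nabla J-\nabla J_H-\gamma^H\nabla m\|\le c\sqrt\epsilon.$$
Only $\nabla J_H$ will require restarts.

**One restart.** From a restarted trajectory of length $H$ under $\pi_w$, form
$$\Phi(w')=(1-\gamma)\sum_{i<H}\gamma^ir_i\prod_{l\le i}\frac{\pi_{w'}(a_l\mid s_l)}{\pi_w(a_l\mid s_l)}.\tag{11}$$
Then $\mathbb E\Phi=J_H$. Put $h_0=\min\{H,(1-\gamma)^{-1}\}$. On the ball $\|w'-w\|\le1/(2h_0)$, the $i$th product has gradient norm and smoothness constant at most $2(i+1)^2e^{(i+1)/(2h_0)}$. Summing shows that $\Phi$ is $\Gamma$-Lipschitz and $\Gamma$-smooth there, where
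$$\Gamma=C(1-\gamma)h_0^3\ge\sqrt\epsilon\,h_0^3$$
and $C\ge1$ is absolute.

**The learner.** Set
$$\Delta=\frac{c\sqrt\epsilon}{1+\Gamma},\qquad n=\Big\lceil\frac1{c\Delta\sqrt\epsilon}\Big\rceil,\qquad p=\Big\lceil\frac{1+\Gamma}\Gamma\Big\rceil,\qquad q=\Big\lceil\frac\Gamma{\sqrt\epsilon}\Big\rceil.$$
Take $n$ steps $w_{i+1}=w_i+\Delta v_i/\|v_i\|$, staying put if $v_i=0$. Every $p$th iterate is a checkpoint. Consecutive checkpoints are within $p\Delta\le2c\sqrt\epsilon/\Gamma\le1/(2h_0)$ of each other.

Maintain an estimate of $\nabla J_H$ as follows.

- At the first checkpoint and every $q$th one thereafter, average $\nabla\Phi$ over $\lceil\Gamma^2/(c^2\epsilon)\rceil$ fresh trajectories.
- At any other checkpoint, add to the previous estimate the average of $\nabla\Phi(\text{current checkpoint})-\nabla\Phi(\text{previous checkpoint})$ over $q$ fresh trajectories.

Let $v_i$ be the latest such estimate plus $\gamma^H$ times an estimate of $\nabla m(w_i)$. Obtain the latter without restarts from Lemma 3(ii), with mean squared error at most $c^2\epsilon$.

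There are $O(\Gamma/\epsilon)$ checkpoints, of which $O(\epsilon^{-1/2})$ use a large batch. Hence $R=O(\Gamma^2\epsilon^{-3/2})$, as claimed. The total number of steps is dimension-free.

**Accuracy.** The errors of successive batches are martingale differences. So the mean squared error for $\nabla J_H$ at a checkpoint is at most
$$c^2\epsilon+q\cdot\frac{(2c\sqrt\epsilon)^2}q=5c^2\epsilon.$$
Between checkpoints, $\nabla J_H$ changes by at most $2c\sqrt\epsilon$. Thus $e_i=\|v_i-\nabla J(w_i)\|$ satisfies $\mathbb Ee_i^2\le49c^2\epsilon$.

Smoothness gives $J(w_{i+1})-J(w_i)\ge\Delta(\|v_i\|-e_i)-L_J\Delta^2/2$. Since $J\in[0,1]$,
$$\bar v:=\frac1n\sum_i\|v_i\|\le c(1+L_J/2)\sqrt\epsilon+\frac1n\sum_ie_i.$$
Output a uniformly chosen iterate among those with $\|v_i\|\le2\bar v$. At least half the iterates qualify, so
$$\mathbb E\|\nabla J(\hat w)\|^2\le8\,\mathbb E\bar v^2+\frac4n\sum_i\mathbb Ee_i^2=O(c^2\epsilon).$$
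This is at most $\epsilon$ for small $c$. ∎

## E Proof of Theorem 4

### E.1 Lower bound

Define $\ell,g>0$ by
$$\ell^2=\frac{(1-\gamma)\zeta}{64\epsilon},\qquad g=\frac{64\epsilon}{(1-\gamma)^{3/2}\sqrt\zeta}.$$
The hypotheses give $\ell\le1$ and $g\le1/8$.

The states are $s^\circ,0,1$, with initial state $s^\circ$. The actions are $a=\pm1$. The next state always lies in $\{0,1\}$ and equals the reward. For $x\in\{0,1\}$, the two instances have
$$\mathsf P_\pm(1\mid s^\circ,a)=\tfrac12\pm ga,\qquad\mathsf P_\pm(1\mid x,a)=\tfrac12+ga.$$
Use $\phi\equiv1$ and
$$\pi_w(a\mid s^\circ)=\tfrac12\big(1+\tfrac{a\ell^2}4\sin\tfrac w\ell\big),\qquad\pi_w(a\mid x)=\tfrac12\big(1+\tfrac{a\ell^2}4\cos\tfrac w\ell\big).$$

The score is bounded by $1/3$ and is $4/9$-Lipschitz. The chain mixes in two steps, and $A_w=-(1-\gamma)$. The critic is exact at states $0$ and $1$. Its error at $s^\circ$ is $\frac{g\ell^2}4(\pm\sin\frac w\ell-\cos\frac w\ell)$. So its mean squared error is at most $(1-\gamma)g^2\ell^4=\zeta$.

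The objectives are
$$J_\pm(w)=\tfrac12+\tfrac{g\ell^2}4\big(\gamma\cos\tfrac w\ell\pm(1-\gamma)\sin\tfrac w\ell\big).$$
Since $\gamma\ge1/2$, every $w$ satisfies
$$J_+'(w)^2+J_-'(w)^2\ge(1-\gamma)^2g^2\ell^2/8=8\epsilon.$$

The kernels differ only at $s^\circ$, and each transition from there contributes at most $16g^2$ to the Kullback–Leibler divergence. Suppose $\mathbb E_+R+1\le1/(32g^2)$. By the chain rule and Pinsker's inequality, the two transcript laws are within total variation $1/2$. The two expected squared gradients then sum to at least $4\epsilon$, contradicting $\epsilon$-accuracy. Therefore
$$\mathbb E_+R\ge\frac1{64g^2}=2^{-18}(1-\gamma)^3\zeta/\epsilon^2.\qquad∎$$

### E.2 Upper bound

Constants here may depend on $d_1,\gamma,\kappa,\rho,\lambda$. Put $\delta=\sqrt\zeta$, $\tau=c\sqrt\epsilon\le1$ and $\ell=C_1\delta/\tau$, where $C_1$ is large and $c$ is small. The hypothesis $\epsilon\ge C\zeta$ lets us assume $2\ell\le(1-\gamma)/2$.

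**Localization without restarts.** Take a finite $\delta$-net of the ball of radius $1/\tau+2\ell$ about the origin, containing a $\delta$-net of the ball of radius $1/\tau$. Estimate $\tilde J$ at each net point by steps 1–2 of Algorithm 1. For large enough $M$, Appendix C and a union bound show that all estimates are $\delta$-accurate with probability at least $1-\tau^2$. Work on this event.

Extend the estimates by nearest net point to a function $\hat J$. Since $J$ is Lipschitz and $|J-\tilde J|\le\delta$, we have $|\hat J-J|=O(\delta)$ on the larger ball.

Let $\bar w$ maximize $\hat J(w)-\tau\|w\|$ over the net of the smaller ball. The function $Q(w)=J(w)-\tau\|w\|$ attains its global maximum in that ball, because $J\in[0,1]$. We can therefore choose $C_1$, independently of $c$, so that
$$|\hat J-J|\le C_1\delta,\qquad Q(\bar w)\ge\sup Q-C_1\delta.$$

Let $w^\dagger$ maximize $J(w)-2\tau\|w-\bar w\|$ over $\mathbb R^{d_1}$. Then $\|\nabla J(w^\dagger)\|\le2\tau$, and
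$$2\tau\|w^\dagger-\bar w\|\le J(w^\dagger)-J(\bar w)\le\tau\|w^\dagger-\bar w\|+C_1\delta.$$
So $w^\dagger$ lies in the ball $\mathcal B$ of radius $\ell$ about $\bar w$.

**One batch of restarts.** Choose $H$ so that $\|\nabla J-\nabla J_H\|\le\tau$ everywhere. Draw $R=\lceil\ell^2/\tau^2\rceil=O(\zeta/\epsilon^2)$ restarted trajectories under $\pi_{\bar w}$. Let $\hat\Phi$ be the average of their functions (11). Each of these is $O(1)$-smooth within distance $2\ell$ of $\bar w$.

For the coordinate vectors $\mathbf e_i$, define
$$\mathcal D_if(w)=\partial_if(w)-\frac{f(w+\ell\mathbf e_i)-f(w)}\ell,\qquad v_i(w)=\frac{\hat J(w+\ell\mathbf e_i)-\hat J(w)}\ell+\mathcal D_i\hat\Phi(w).$$
On $\mathcal B$,
$$|v_i-\partial_iJ|\le4\tau+|\mathcal D_i(\hat\Phi-J_H)|.$$

For each trajectory, $\mathcal D_i\Phi$ has size $O(\ell)$ and is $O(1)$-Lipschitz on $\mathcal B$. By Hoeffding's inequality, the centered average has sub-Gaussian scale $O(\ell/\sqrt R)$ at $\bar w$, and its increments have scale $O(\|w-w'\|/\sqrt R)$. Dudley's entropy bound on a $d_1$-dimensional ball of radius $\ell$ gives
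$$\mathbb E\sup_{\mathcal B}|\mathcal D_i(\hat\Phi-J_H)|^2=O(\ell^2/R)=O(\tau^2).$$

Output a minimizer of $\|v\|$ over a finite $\tau$-net of $\mathcal B$. Comparing it with the net point nearest to $w^\dagger$ bounds the expected squared gradient by $O(\tau^2)$. The failure event contributes another $O(\tau^2)$, since $\nabla J$ is bounded. For small $c$, the total is at most $\epsilon$. ∎
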